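\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\e}{{\bf e}}
\newcommand{\mr}{{\rm mr}}

\begin{document}

\title{\LARGE \bf When Do Signs Determine Herdability? Exact Conditions and Complexity for Linear Leader-Follower Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear system is herdable if its state can be steered into the interior of the positive orthant. We consider leader-follower networks whose weights have known signs and independent, unknown magnitudes, and ask whether herdability holds for some, for almost all, or for all weights. We determine the complexity of the three questions, for undirected and for directed graphs. For undirected graphs with arbitrary topology and leaders, herdability for almost all weights has an exact graph-theoretic characterization that can be tested in polynomial time. Herdability for some weights also has an exact characterization, and is NP-complete. Herdability for all weights, known as sign herdability, is complete for the universal theory of the reals, already with a single leader. Moreover, there is a single-leader undirected network that is herdable for all rational weights but not for all real weights. For directed graphs, even acyclic ones with a single leader, the first question is complete for the existential theory of the reals and the other two for the universal theory.
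\end{abstract}

\section{Introduction}

In social and biological networks, the purpose of a control action is often to lift every variable above a threshold. Ruf, Egerstedt and Shamma \cite{Ruf18,Ruf19} called a system
$$\dot x(t)=Ax(t)+Bu(t)$$
\emph{herdable} when this is possible. In such networks one may know which interactions are cooperative and which are antagonistic, but rarely how strong they are. A central question is therefore when herdability can be inferred from the signs alone.

Most available answers are sufficient conditions. Sign herdability, namely herdability for all weights with given signs, is introduced in \cite{Ruf19}, where conditions on signed walks are given and out-branchings are treated completely. Conditions based on short walks, graph partitions and structural balance appear in \cite{She19,She20,Meng}. De Pasquale and Valcher \cite{DPV21,DPV23} give a greedy sufficient test, show that the weights of the arcs entering the leaders are irrelevant, and characterize herdability of single-leader undirected trees of depth at most two. The work \cite{DPV21}, which is our starting point, leaves more general topologies open. Pradeep and Tripathy \cite{PT25} study herdability of directed graphs for some choice of the weights, and state a necessary and sufficient condition in terms of subgraphs of a layered graph.

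For controllability, the corresponding theory starts from Lin's theorem \cite{Lin}, extended to symmetric weights in \cite{Menara,Li}. There, ``for some weights'' and ``for almost all weights'' mean the same thing. For herdability they do not, so there are three questions for undirected graphs and three for directed graphs. In this paper we classify all six:

\begin{center}
\begin{tabular}{l|cc}
herdable for & undirected & directed\\ \hline
some weights & NP-complete & $\exists\R$-complete\\
almost all weights & polynomial time & $\forall\R$-complete\\
all weights & $\forall\R$-complete & $\forall\R$-complete
\end{tabular}
\end{center}

\noindent Throughout, $A$ is the weighted adjacency matrix, symmetric in the undirected case, and $B$ selects the leaders. The upper bounds hold for arbitrary graphs and leader sets. The lower bounds hold with a single leader.

Two entries are the main results. The first is an analogue of Lin's theorem for undirected networks (Theorem \ref{generic}). The greedy elimination of \cite{DPV21} becomes exact for almost all weights when it is applied to the graph itself and alternated with a matching step. The second is that sign herdability is as hard as deciding whether an arbitrary system of polynomial inequalities has no real solution, already for undirected graphs with one leader (Theorem \ref{main}). No polynomial-time condition can then be both necessary and sufficient for it, unless ${\rm P}={\rm NP}=\exists\R$. Similarly, unless ${\rm NP}=\exists\R$, no subgraph certificate for the directed problem of \cite{PT25} can be both exact and verifiable in polynomial time.

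Section \ref{s2} defines the three notions. Section \ref{s3} contains the exact conditions for undirected graphs, and Section \ref{s4} deals with their sign herdability. Directed graphs are treated in Section \ref{s5}. A technical lemma follows the conclusions.
\medskip

{\bf Notation}. We write $[k,n]=\{k,\dots,n\}$, $\e_i$ for a canonical vector and ${\bf 1}$ for the all-ones vector. The inequalities $x\ge0$ and $x\gg0$ mean that all entries are nonnegative and positive, respectively. The submatrix of $A$ with rows in $J$ and columns in $S$ is $A[J,S]$, and $A[S]=A[S,S]$. The graph ${\mathcal G}(A)$ has node set $\V=[1,n]$ and an arc $j\to i$ of weight $A_{ij}$ whenever $A_{ij}\ne0$. The weight of a walk is the product of the weights of its arcs. In an undirected graph, $\N(S)$ is the set of nodes having a neighbor in $S$. It may intersect $S$, and a node with a loop is its own neighbor. The set $S$ is \emph{stable} if $\N(S)\cap S=\emptyset$.

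A \emph{realization} of a matrix $P$ with entries in $\{-1,0,1\}$ is a real matrix with the same entrywise signs, and $\mr(P)$ is the least rank of a realization. The class $\exists\R$ consists of the decision problems that reduce in polynomial time to the real solvability of a Boolean combination of polynomial equations and inequalities with integer coefficients. Their complements form $\forall\R$. One has ${\rm NP}\subseteq\exists\R$; see \cite{Matousek}.

\section{Herdability of pairs $(A,B)$ with a given sign pattern}\label{s2}

A pair $(A,B)$ is \emph{herdable} if, for every initial state and every $h>0$, some input brings the state to a point $x\ge h{\bf 1}$. This happens if and only if the image of
$${\mathcal R}(A,B)=\begin{bmatrix}B&AB&\dots&A^{n-1}B\end{bmatrix}$$
contains a strictly positive vector \cite[Corollary 1]{Ruf19}. By Gordan's theorem of the alternative, the pair is not herdable if and only if it has an \emph{obstruction}, namely a vector $y$ such that
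$$y\ge0,\qquad y\ne0,\qquad y^\top A^kB=0\quad\text{for all }k\ge0.$$

A \emph{network} consists of a sign pattern $\bar A\in\{-1,0,1\}^{n\times n}$ and a set of leaders, which we may take to be ${\mathcal L}=[1,m]$. The followers are $\F=\V\setminus{\mathcal L}$, and
$$A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad B=\begin{bmatrix}I_m\\0\end{bmatrix}.$$
The realizations of a \emph{directed} network are all realizations $A$ of $\bar A$. In an \emph{undirected} network, both $\bar A$ and its realizations are required to be symmetric. In either case the realizations form an open orthant, with one parameter for each arc or edge, and ``almost all'' refers to Lebesgue measure on this orthant.

\begin{definition}
A network is \emph{structurally herdable}, \emph{generically herdable} or \emph{sign herdable} if $(A,B)$ is herdable for some, for almost all or for all of its realizations $A$, respectively.
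\end{definition}
\smallskip

The first notion is called structural sign herdability in \cite{PT25}. Each of the three requires the network to be \emph{accessible}, meaning that every follower is reached by a walk from a leader. We will use the following known results.

\begin{proposition}[Proposition 7 in \cite{DPV21}]\label{blocks}
The pair $(A,B)$ above is herdable if and only if $(A_{22},A_{21})$ is.
\end{proposition}

\begin{proposition}\label{rank}
i) Given $P\in\{-1,1\}^{p\times d}$, deciding whether $\mr(P)\le3$ is $\exists\R$-complete.\\
ii) There is a matrix $P$ with entries in $\{-1,0,1\}$ and $\mr(P)=3$ whose rational realizations all have rank greater than $3$.
\end{proposition}
\smallskip

Part i) combines the reduction in \cite[Lemma 2.4]{BK} (see also \cite{Basri}) with the $\exists\R$-completeness of stretchability of uniform pseudoline arrangements \cite{Mnev,Shor,Matousek}. Part ii) is from \cite{KR,Berman}.

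\section{Exact conditions for pairs $(A,B)$ with ${\mathcal G}(A)$ an undirected graph with $m$ leaders}\label{s3}

In this section the network is undirected and may have loops. As in \cite{Lin}, a set $S\subseteq\F$ is a \emph{dilation} if $|\N(S)|<|S|$. It is \emph{minimal} if no proper subset is a dilation. We call $S$ \emph{mixed} if every node of $\N(S)$ has both a positive and a negative edge into $S$.

A \emph{matching} of $S$ is an injective map, defined on a subset of $S$, that sends each node to one of its neighbors. Let $\nu(S)$ be the largest size of such a subset. A node $i\in S$ is \emph{essential} in $S$ if $\nu(S\setminus\{i\})<\nu(S)$.

The first rule of Algorithm \ref{alg} is the elimination step of \cite[Algorithm 1]{DPV21}, applied to $\bar A$ in place of the controllability matrix. Since each pass removes a node, the algorithm needs $O(n^2)$ bipartite matching computations.

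\begin{algorithm}[h!]
\caption{Test for generic herdability}\label{alg}
\begin{algorithmic}
\State $S:=\F$
\Loop
\If{some $j\in\N(S)$ has only one sign on its edges into $S$}
\State remove the neighbors of $j$ from $S$
\ElsIf{some $i$ is essential in $S$}
\State remove $i$ from $S$
\Else
\State \Return $S$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{generic}
For an accessible undirected network the following are equivalent:
\begin{itemize}
\item[a)] the network is generically herdable;
\item[b)] no minimal dilation is mixed;
\item[c)] Algorithm \ref{alg} returns the empty set.
\end{itemize}
Hence generic herdability of undirected networks is decidable in polynomial time.
\end{theorem}

\begin{proof}
Call a realization \emph{generic} if it satisfies the conclusions of Lemma \ref{tech} and every minor that is not identically zero is nonzero at it. Almost all realizations are generic. For generic $A$, Lemma \ref{tech} iii) and Hall's theorem show that $D\subseteq\F$ is a minimal dilation if and only if it indexes a minimal dependent set of columns of $A$.

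c) $\Rightarrow$ b). Let $D$ be a mixed minimal dilation, and suppose that $D\subseteq S$ at some stage. The first rule cannot be applied to a node of $\N(D)$, so it removes no node of $D$. For generic $A$, each column indexed in $D$ is a combination of the other ones. Thus no node of $D$ is essential in $S$, and the output contains $D$.

b) $\Rightarrow$ a). Suppose that a generic $A$ has an obstruction, and choose one, $y$, whose support $D\subseteq\F$ is minimal. By Lemma \ref{tech} i), the obstructions are exactly the nonzero nonnegative vectors of $\ker A$ supported in $\F$. The kernel of $A[\V,D]$ is one-dimensional, since otherwise we could move from $y$ along an independent kernel vector until an entry vanishes. So $D$ is a minimal dilation. It is mixed because $\sum_{i\in D}A_{ji}y_i=0$ for every $j\in\N(D)$.

a) $\Rightarrow$ c). Suppose that the output $S$ is nonempty. It is mixed and has no essential node. For generic $A$, every column of $A[\V,S]$ is then a combination of the others, so some $z\in\ker A$ has support exactly $S$. By Lemma \ref{tech} ii), $S$ is stable. The nonzero entries of $A[\N(S),S]$ are therefore distinct parameters. We claim that
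\begin{equation}\label{surplus}
|\N(J)\cap S|\ge|J|+1\quad\text{for all }\emptyset\ne J\subseteq\N(S).
\end{equation}
Let $J$ be a minimal counterexample and put $T=\N(J)\cap S$, which is nonempty. By minimality, $|T|=|J|$ and Hall's condition holds from $J$ to $T$. So $A[J,T]$ is nonsingular. But it annihilates the restriction of $z$ to $T$, a contradiction.

For $j\in\N(S)$, let $E_j\subseteq\R^S$ be the space of vectors with zero sum that are supported on the neighbors of $j$. Given $J\subseteq\N(S)$, split it into its connected classes $J_t$, two nodes being linked when they share a neighbor in $S$. The spaces $E_j$, $j\in J_t$, span all zero-sum vectors on $\N(J_t)\cap S$, and these sets are disjoint. Hence \eqref{surplus} gives
$$\dim\sum_{j\in J}E_j\ge|J|\quad\text{for all }J\subseteq\N(S).$$
By Rado's theorem \cite{Rado}, these inequalities imply that there are linearly independent vectors $x_j\in E_j$. (This step is a linear version of a theorem of Lov\'asz \cite{Lovasz}.) Independence then holds on a dense subset of $\prod_jE_j$.

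Since $S$ is mixed, the vectors with the signs of $\bar A[\{j\},S]$ form a nonempty open subset of $E_j$. So $\bar A[\N(S),S]$ has a realization $X$ with full row rank and $X{\bf 1}=0$. For all $X'$ near $X$, the orthogonal projection of ${\bf 1}$ on $\ker X'$ is strictly positive. Extended by zeros, it is an obstruction for every realization that contains the block $X'$. Herdability thus fails on a nonempty open set.
\end{proof}
\medskip

\begin{example}
Take two leaders, two followers, $A_{22}=0$, and let $A_{21}$ have rows $(a,b)$ and $(-c,-d)$, with $a,b,c,d>0$. The first rule does not apply to $\F$, but both followers are essential, and the output is empty. The pair is herdable exactly when $ad\ne bc$, so the network is generically herdable but not sign herdable. Now add a follower with row $(e,-f)$, where $e,f>0$. The followers form a mixed minimal dilation, and the pair is herdable exactly when $ad>bc$. This network is structurally but not generically herdable.
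\end{example}
\medskip

A \emph{parent map} is a map $\pi:\F\to\V$ that sends every follower to one of its neighbors, has no cycle of length greater than two, and satisfies
$$\pi(i)=\pi(i')=j\quad\Rightarrow\quad\bar A_{ij}=\bar A_{i'j}.$$

\begin{theorem}\label{some}
An undirected network is structurally herdable if and only if it is accessible and has a parent map. Deciding this is NP-complete, even for bipartite graphs with a single leader at distance at most two from every follower.
\end{theorem}

\begin{proof}
Assume accessibility. We first show that structural herdability is equivalent to the existence of a realization $A$ and a vector $x$ with
\begin{equation}\label{onestep}
[Ax]_i>0\quad\text{for all }i\in\F.
\end{equation}
For a given $A$, solvability of \eqref{onestep} means that ${\rm Im}\,[A\ B]$ contains a strictly positive vector, which is necessary for herdability. It is also an open condition on $A$, so by Lemma \ref{tech} i) it yields a herdable realization. After perturbing $x$, and replacing $A$ by $DAD$ with $D={\rm diag}\{|x_1|,\dots,|x_n|\}$, we may require $x\in\{-1,1\}^n$. Say that $j$ \emph{helps} $i$ if $\bar A_{ij}x_j=1$.

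Given a parent map, we can choose $x$ so that $\pi(i)$ helps $i$ for all $i\in\F$. Let $h(i)$ be the number of applications of $\pi$ that take $i$ to a leader or to a cycle of $\pi$. Give the edge $\{i,\pi(i)\}$ magnitude $\varepsilon^{h(i)}$, and all remaining edges magnitude $\varepsilon^{n+1}$. As cycles have length at most two, this is well defined, and every other edge at $i$ carries a higher power of $\varepsilon$ than $\{i,\pi(i)\}$. So \eqref{onestep} holds for small $\varepsilon>0$.

Conversely, assume \eqref{onestep}. We assign helpers as parents, one step at a time. Let $W\ne\emptyset$ be the set of followers that still have no parent. If some $i\in W$ is helped by some $j\notin W$, set $\pi(i)=j$. Otherwise
$$0<\sum_{i\in W}[Ax]_i\le\sum_{i,j\in W}A_{ij}x_j=\frac12\sum_{i,j\in W}A_{ij}(x_i+x_j).$$
Hence some $i,j\in W$, possibly equal, help each other, and we set $\pi(i)=j$ and $\pi(j)=i$. No longer cycle is ever created. Since $\bar A_{i\pi(i)}=x_{\pi(i)}$, the result is a parent map.

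The problem is therefore in NP. For hardness we use the familiar encoding of clauses by sign vectors (cf.\ \cite{Klee}). Take a formula in conjunctive normal form whose clauses are nonempty and contain no variable twice. Join a leader by positive edges to one node for each variable. Join one node for each clause to its variables, with the signs of the literals. The parents of the clause nodes in a parent map select consistent literals, and so give a satisfying assignment. Conversely, given such an assignment, send every clause to the variable of a true literal and every variable to the leader.
\end{proof}

\section{Sign herdability of pairs $(A,B)$ with ${\mathcal G}(A)$ an undirected graph with a single leader}\label{s4}

Theorem \ref{generic} decides whether the non-herdable realizations form a null set. We now show that it is much harder to decide whether this set is empty.

\begin{theorem}\label{main}
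Deciding sign herdability of an undirected network is $\forall\R$-complete, even for connected graphs without loops and with a single leader.
\end{theorem}
\smallskip

In this section $y(w)$ denotes the entry of a vector $y$ at the node $w$. In a graph with symmetric weight matrix $M$, the \emph{response} to $y$ is the vector of rational functions
$$\xi=(sI-M)^{-1}y=\sum_{k\ge0}M^ky\,s^{-k-1}.$$
It is the unique solution of the \emph{node equations}
\begin{equation}\label{node}
s\,\xi(w)=\sum_{w'}M_{ww'}\,\xi(w')+y(w).
\end{equation}
If there is a unique shortest walk from $r$ to $w$, and its length is $k$, then the expansion at $w$ of the response to $\e_r$ starts with a nonzero multiple of $s^{-k-1}$.

Consider a triple $(H,r,Z)$, where $H$ is an undirected signed graph without loops, $r$ is a node, and $Z$ is a set of nodes other than $r$. A symmetric realization of $H$ \emph{decouples} $Z$ if the response to $\e_r$ vanishes on $Z$. We first express a rank constraint as a decoupling condition. We then show that a single leader can test any number of decoupling conditions at once.

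\begin{proposition}\label{dec}
Let $P\in\{-1,0,1\}^{p\times d}$, $d\ge5$, have first row $(1,-1,\dots,-1)$. One can construct in polynomial time a triple $(H,r,Z)$ such that:
\begin{itemize}
\item[i)] if $\mr(P)\le3$, some realization of $H$ decouples $Z$;
\item[ii)] every realization that decouples $Z$ has a submatrix that is a realization of $P$ of rank at most $3$.
\end{itemize}
\end{proposition}

\begin{proof}
Attach to $r$ seven branches, indexed by $t\in[0,6]$. Branch $t$ contains the path with positive edges
$$r,\ o^t_1,\ a^t_1,\ o^t_2,\ a^t_2,\ \dots,\ o^t_d,\ a^t_d.$$
For $t\ge1$, join by a negative edge every pair $a^t_i,o^t_j$ that is not consecutive on this path. Let $Z=\{z_1,\dots,z_p,z'_1,z'_2,z'_3\}$. Join $z_i$ to $a^0_j$ with sign $P_{ij}$ whenever $P_{ij}\neq0$. Finally, for $t\in[1,3]$, join each of $z_1,\dots,z_p,z'_t$ positively to $a^t_1$ and negatively to $a^{t+3}_1$.

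ii) Let the response $\xi$ to $\e_r$ vanish on $Z$, and let $X$ be the matrix of the weights between the $z_i$ and the $a^0_j$. The restriction of $\xi$ to $H-Z$ is the response in $H-Z$. Hence $\xi(a^0_j)$ starts with a nonzero multiple of $s^{-2j-1}$, and these $d$ functions are linearly independent over $\R$. By the equation at $z'_t$, the function $\xi(a^{t+3}_1)$ is a real multiple of $\xi(a^t_1)$. By the equation at $z_i$,
$$\sum_jX_{ij}\,\xi(a^0_j)\in{\rm span}_{\R}\{\xi(a^1_1),\xi(a^2_1),\xi(a^3_1)\}.$$
Therefore ${\rm rank}\,X\le3$.

i) Give unit weight to the edges at $r$ and to those of branch $0$. The weight matrix $C$ between the nodes $a^0_i$ (rows) and $o^0_j$ (columns) has $C\e_1=\e_1$ and $C\e_j=\e_{j-1}+\e_j$ for $j\ge2$. The orthogonal matrix $Q=I-\frac2d{\bf 1}{\bf 1}^\top$ satisfies
$$QC\e_1=\e_1-\tfrac2d{\bf 1},\qquad QC\e_j=\e_{j-1}+\e_j-\tfrac4d{\bf 1}.$$
So $QC$ has no zero entry, and its signs are those prescribed on the other branches.

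The first row $w^\top$ of $Q$ has the signs of the first row of $P$. Take a realization $X$ of $P$ of rank at most $3$, and rescale its columns so that its first row is $w^\top$. Its row space is spanned by three unit vectors $w_1,w_2,w_3$ that can be taken arbitrarily close to $w$. By Gram--Schmidt, there are orthogonal matrices $Q_t$ with first rows $w_t^\top$, so close to $Q$ that $Q_tC$ has the signs of $QC$. Put $Q_{t+3}=Q_t$, and use the weights $Q_tC$ on branch $t\ge1$.

Let $\xi$ be the response to $\e_r$ in $H-Z$, and let $\alpha$ be the column of the functions $\xi(a^0_j)$. Branch $t$ is obtained from branch $0$ by the orthogonal change of coordinates that acts as $Q_t$ on the $a$-nodes and fixes the $o$-nodes. Hence
$$\xi(a^t_1)=\xi(a^{t+3}_1)=w_t^\top\alpha,\qquad t\in[1,3].$$
Use the weights $1$ and $-1$ at $z'_t$, and the weights $X$ between the $z_i$ and the $a^0_j$. Write row $i$ of $X$ as $\sum_tu_{it}w_t^\top$. Choose the positive weight of $\{z_i,a^t_1\}$ and the negative weight of $\{z_i,a^{t+3}_1\}$ so that their sum is $-u_{it}$. Then $\xi$, extended by zero on $Z$, satisfies all node equations of $H$.
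\end{proof}
\medskip

\begin{proposition}\label{compile}
From $(H,r,Z)$ one can construct in polynomial time a connected undirected network, without loops and with a single leader, that contains $H$ as an induced subgraph and is such that:
\begin{itemize}
\item[i)] if some realization of $H$ decouples $Z$, the network is not sign herdable;
\item[ii)] the restriction to $H$ of every non-herdable realization decouples $Z$.
\end{itemize}
\end{proposition}

\begin{proof}
The network will have two halves, modelled on $H-Z$ and on $H$. An obstruction will force the halves to have the same transfer function, and this will force decoupling.

\emph{Construction.} All edges added in 1)--5) are positive.
\begin{enumerate}
\item Let $H_1$ be a copy of $H-Z$, with root $r_1$, and let $n_1$ be its number of nodes plus $7$. Let $H_2$ be $H$, with root $r_2=r$, together with a pendant path of $n_1$ new nodes at every node of $Z$.
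\item For $i=1,2$, attach to $r_i$ a path $r_i,h_i,g_i,u_i,v_i$. Attach leaves $r'_i,h'_i,g'_i$ to $r_i,h_i,g_i$, respectively. Call the resulting graph $K_i$. Note that $K_1$ has $n_1$ nodes.
\item Join a new node $c$ to $v_1$, to $v_2$ and to a new leaf $c'$. Call the graph built so far the \emph{core}, and let $n_0$ be its number of nodes.
\item Put $L=4n_0$. Add a path $q_1,\dots,q_L$ and join $q_L$ to $c$. Write $q_{L+1}=c$ and $q_{L+2}=c'$.
\item Join a new node $\ell$, the leader, to $q_1$ and to every node of $H_1$ and $H_2$.
\end{enumerate}
The nodes $v_1,v_2$ have distance $5$ from $\ell$, and all other nodes of $K_1$ and $K_2$ have distance at most $4$. Among the $q_k$, only $q_1,\dots,q_4$ have distance at most $4$.

Let $\tau(k)=(-1)^{\lfloor(k-1)/2\rfloor}$. Define
$$\sigma(\ell)=\sigma(v_1)=1,\quad\sigma(v_2)=-1,\quad\sigma(q_k)=\tau(k),$$
and $\sigma(w)=\tau(k)$ for every other node $w$ at distance $k$ from $\ell$. The required network is obtained by multiplying the sign of each edge $\{w,w'\}$ by $\sigma(w)\sigma(w')$. This leaves $H$ unchanged, since $\sigma=1$ on it.

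The last operation is a diagonal change of coordinates, so we work with the signs as they were before it. Let $M$ be the weight matrix of the followers, and let $b\ge0$ be the vector of the weights of the edges at $\ell$. By Proposition \ref{blocks}, the corresponding realization is not herdable if and only if some $y\neq0$ satisfies
\begin{equation}\label{obs}
\sigma(w)y(w)\ge0\ \text{ for all }w,\qquad y^\top(sI-M)^{-1}b=0.
\end{equation}

\emph{Proof of i).} Use decoupling weights on $H$, their restriction on $H_1$, and unit weights elsewhere. Let $\eta$ be the response to $\e_{v_1}$ in $K_1$. On $H_1$ it equals a rational function times the response to $\e_r$ in $H-Z$. By decoupling, its copy in $K_2$, extended by zero on $Z$ and on the pendant paths, is the response to $\e_{v_2}$ in $K_2$. Let $\xi$ be $\eta$ on $K_1$, the opposite of this copy on $K_2$, and zero on all $q_k$. Then $\xi$ solves \eqref{node} for $y=\e_{v_1}-\e_{v_2}$, and $b^\top\xi=0$. Since $M$ is symmetric, \eqref{obs} holds.

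\emph{Proof of ii).} Fix arbitrary weights and a vector $y\ne0$ satisfying \eqref{obs}.

\emph{Step 1: $y$ vanishes within distance $4$ of $\ell$.} A shortest walk from $\ell$ uses no edge inside $H_1$ or $H_2$, so it is positive. Thus $M^{k-1}b$ is positive at distance $k$ and zero at greater distances. For $k\le4$, the sign $\sigma$ is constant at distance $k$. The claim follows by using $y^\top M^{k-1}b=0$ for $k=1,2,3,4$ in turn.

\emph{Step 2: $y$ vanishes on all $q_k$.} Let $x$ be the response to $b$, and let $s\to0$. As $M$ is symmetric, all entries of $x$ are $O(1/s)$. We improve this bound by using each node equation to bound one of its terms by the others. For $w\in\{r_i,h_i,g_i,c\}$, the equation at the leaf $w'$ reads
\begin{equation}\label{leaf}
x(w)=s\,x(w')/M_{ww'},
\end{equation}
so $x(w)=O(1)$ at these nodes. We then obtain, in order:
\begin{itemize}
\item from $q_1,q_3,\dots,q_{L-1}$: $x(q_k)=O(1)$ for even $k\le L$;
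\item from $u_i$: $x(v_i)=O(1)$;
\item from $c$ and \eqref{leaf}: $x(c')=O(1)$ and $x(c)=O(s)$;
\item from $q_L,q_{L-2},\dots,q_2$: $x(q_k)=O(s)$ for odd $k$;
\item from $v_i$: $x(u_i)=O(s)$;
\item from $h_i$ and \eqref{leaf}: $x(h'_i)=O(1)$ and $x(h_i)=O(s)$;
\item from $g_i$ and \eqref{leaf}: $x(g'_i)=O(s)$ and $x(g_i)=O(s^2)$;
\item from $u_i$ again: $x(v_i)=O(s^2)$.
\end{itemize}
For $j\in[1,L/2+1]$ we can thus write
$$x(q_{2j})=\alpha_j+O(s),\qquad x(q_{2j-1})=\beta_js+O(s^2).$$
Let $\omega_k>0$ be the weight of $\{q_k,q_{k+1}\}$. At $s=0$, the equations at the nodes of odd index, $c$ included, give
$$\omega_1\alpha_1+b(q_1)=0,\qquad\omega_{2j}\alpha_j+\omega_{2j+1}\alpha_{j+1}=0.$$
So $\alpha_j$ has sign $(-1)^j$. The equation at $q_{2j}$ gives
$$\omega_{2j-1}\beta_j=\alpha_j-\omega_{2j}\beta_{j+1},$$
where the last term is absent for $j=L/2+1$. By descending induction, $\beta_j$ also has sign $(-1)^j$.

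Since $\tau(2j-1)=\tau(2j)=(-1)^{j-1}$, all products $\alpha_jy(q_{2j})$ and $\beta_jy(q_{2j-1})$ are nonpositive. By Step 1, the only other nodes contributing to $y^\top x=0$ are $v_1$ and $v_2$, and their contribution is $O(s^2)$. The constant term gives $y(q_{2j})=0$ for all $j$. The linear term then gives $y(q_{2j-1})=0$. Hence
$$y=y_1\e_{v_1}+y_2\e_{v_2}.$$

\emph{Step 3: the response $\xi$ to $y$ vanishes at $c$.} By symmetry, $b^\top\xi=0$. Put $f=\xi(c)$. Let $J$ be the weight matrix of the path $q_1,\dots,q_L$, and let $\varphi=\det(sI-J)$. On this path, $\xi$ equals $\omega_Lf\,(sI-J)^{-1}\e_L$. As $J$ is an irreducible symmetric tridiagonal matrix, $\e_1^\top(sI-J)^{-1}\e_L$ is a nonzero constant divided by $\varphi$, and
$$\mu:=\omega_L^2\,\e_L^\top(sI-J)^{-1}\e_L=\sum_{k=1}^L\frac{\mu_k}{s-\theta_k}$$
with distinct real $\theta_k$ and all $\mu_k>0$.

Let $M_0$ and $b_0$ be the restrictions of $M$ and $b$ to the core. Put $R=(sI-M_0)^{-1}$ and $\chi=\det(sI-M_0)$. On the core, $\xi=R(y+\mu f\e_c)$. Therefore, for a constant $\kappa\ne0$,
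\begin{align}
(1-\mu\,\e_c^\top R\e_c)f&=\e_c^\top Ry,\label{f1}\\
b_0^\top Ry+\mu f\,b_0^\top R\e_c+\kappa f/\varphi&=0.\label{f2}
\end{align}
Multiplying \eqref{f2} by $\chi^2(1-\mu\,\e_c^\top R\e_c)$ and using \eqref{f1} gives
\begin{equation}\label{poly}
p_0+p_1\mu+p_2/\varphi=0,
\end{equation}
where
\begin{align*}
p_0&=\chi^2\,b_0^\top Ry,\qquad p_2=\kappa\chi^2\,\e_c^\top Ry,\\
p_1&=\chi^2\big[(b_0^\top R\e_c)(\e_c^\top Ry)-(b_0^\top Ry)(\e_c^\top R\e_c)\big]
\end{align*}
are real polynomials of degree less than $2n_0$.

Multiply \eqref{poly} by $p_1$ and take the coefficient of $1/s$ at infinity. Since $\deg(p_1p_2)\le L-2$, only the middle term contributes, and
$$\sum_{k=1}^L\mu_k\,p_1(\theta_k)^2=0.$$
So $p_1$ has $L$ distinct roots, and $p_1=0$. Then $p_2/\varphi=-p_0$ is both strictly proper and a polynomial, whence $p_2=0$. The factor of $f$ in \eqref{f1} tends to $1$ at infinity, so $f=0$.

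\emph{Step 4: $Z$ is decoupled.} Since $f=0$, the response $\xi$ vanishes on all $q_k$. On $K_i$ it equals $y_i\eta_i$, where $\eta_i$ is the response to $\e_{v_i}$ in $K_i$. The equation at $c$ becomes
$$M_{cv_1}y_1\,\eta_1(v_1)+M_{cv_2}y_2\,\eta_2(v_2)=0.$$
Both functions $\eta_i(v_i)$ start with $1/s$, and $y\ne0$. Hence $\eta_1(v_1)=\eta_2(v_2)$, and so $\eta_2(v_2)$ has at most $n_1$ poles.

Let $M_2$ be the weight matrix of $K_2$. By the spectral theorem, the number of poles of $\eta_2(v_2)$ is the dimension of the span of the vectors $M_2^k\e_{v_2}$, $k\ge0$. This space is therefore spanned by the vectors with $k<n_1$. It follows that $\eta_2$ vanishes at all nodes whose distance from $v_2$ in $K_2$ is at least $n_1$, and in particular at the far end of each pendant path. Reading the node equations from that end inwards, we see that $\eta_2$ vanishes on these paths and on $Z$.

The restriction $\eta$ of $\eta_2$ to $H$ now satisfies $(sI-M[H])\eta=\rho\,\e_r$ for some rational function $\rho$. We have $\eta(r)\neq0$, because the shortest walk from $v_2$ to $r$ is unique. So $\rho\ne0$, and $\eta/\rho$ is the response to $\e_r$ in $H$. It vanishes on $Z$.
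\end{proof}
\medskip

\noindent\emph{Proof of Theorem \ref{main}:}
The entries of ${\mathcal R}(A,B)$ are computed by polynomially many arithmetic operations. With one variable for each intermediate result, the existence of a realization and of an obstruction is an existential sentence of polynomial size. So the problem is in $\forall\R$.

Let $P\in\{-1,1\}^{p\times d}$. Repeating columns and changing their signs preserves $\mr(P)$, so we may assume the hypotheses of Proposition \ref{dec}. Propositions \ref{dec} and \ref{compile} give a network that is sign herdable if and only if $\mr(P)>3$. Hardness follows from Proposition \ref{rank} i). $\square$
\medskip

The same construction has a consequence that needs no complexity assumption.

\begin{corollary}
There is a connected undirected network with a single leader that is herdable for every rational realization, but is not sign herdable.
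\end{corollary}

\begin{proof}
Take $P$ as in Proposition \ref{rank} ii). Delete its zero columns, and repeat columns until $d\ge5$. Some linear combination of the rows of a realization of rank $3$ has no zero entry. Add its sign vector as a first row, and change the signs of the columns so that this row becomes $(1,-1,\dots,-1)$. The new matrix still has a real realization of rank $3$ and no rational one of rank at most $3$. Apply Propositions \ref{dec} and \ref{compile}. By their parts i), the network is not sign herdable. By their parts ii), every non-herdable realization has an irrational weight.
\end{proof}

\section{Herdability of pairs $(A,B)$ corresponding to a directed graph ${\mathcal G}(A)$}\label{s5}

Without symmetry, the two problems of Section \ref{s3} also encode rank constraints. We first note that in an acyclic graph one leader can take the place of many.

\begin{lemma}\label{one}
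Consider an acyclic directed network with $n$ nodes and leaders $[1,m]$. Add a path $q_0\to\dots\to q_{2mn}$ of positive arcs. For each $j\in[1,m]$, add a positive arc $q_{(2j-2)n}\to j$ and a negative arc $q_{(2j-1)n}\to j$. Let $q_0$ be the only leader. A realization $\hat A$ of the new network is herdable if and only if its restriction $A$ is herdable with the original leaders.
\end{lemma}

\begin{proof}
We have $A^n=0$. For $j\in[1,m]$, $h\in[0,n-1]$ and $k=(2j-2)n+1+h$, it follows that
\begin{align*}
\hat A^k\e_{q_0}&=\alpha\,\e_{q_k}+\alpha'A^h\e_j,\\
\hat A^{k+n}\e_{q_0}&=\beta\,\e_{q_{k+n}}-\beta'A^h\e_j,
\end{align*}
with $\alpha,\alpha',\beta,\beta'>0$. Apart from $\e_{q_0}$, these are all the nonzero columns of the controllability matrix. A vector $y\ge0$ is orthogonal to both displayed columns if and only if it vanishes at $q_k$ and $q_{k+n}$ and satisfies $y^\top A^h\e_j=0$. So the obstructions of the new pair are those of the old one, extended by zeros.
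\end{proof}
\medskip

\begin{theorem}\label{directed}
For directed networks, structural herdability is $\exists\R$-complete, while generic herdability and sign herdability are $\forall\R$-complete. This remains true for acyclic graphs with a single leader.
\end{theorem}

\begin{proof}
For hardness, let $P\in\{-1,1\}^{p\times d}$. By changing the signs of rows and columns, we may assume that its first row and first column are positive. By Lemma \ref{one}, it is enough to build acyclic networks with any number of leaders.

\emph{Hardness of structural herdability.} For $t\in[1,3]$, take a leader $\ell_t$ with positive arcs to two nodes $a_t^+$ and $a_t^-$. For $i\in[1,p]$, take a path $w_{i1}\to\dots\to w_{id}$ whose arc entering $w_{ij}$, $j\ge2$, has sign $P_{i,j-1}P_{ij}$. Add all arcs $a_t^\pm\to w_{i1}$, with sign $\pm$.

Let $U_{it}$ be the entry of $A^2\e_{\ell_t}$ at $w_{i1}$. Every $U\in\R^{p\times3}$ arises from some realization. The vector $\sum_t(I+A)\e_{\ell_t}$ is positive on the nodes $\ell_t,a_t^\pm$, and its summands vanish elsewhere. The column $A^{j+1}\e_{\ell_t}$ is supported on $\{w_{1j},\dots,w_{pj}\}$. Its entry at $w_{ij}$ is $U_{it}$ times a number of sign $P_{ij}$ that does not depend on $t$. So the realization is herdable if and only if $UV$ realizes $P$ for some $V\in\R^{3\times d}$. The network is thus structurally herdable exactly when $\mr(P)\le3$.

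\emph{Hardness of generic and sign herdability.} Start from an \emph{inner} graph with positive arcs. It consists of a path $c_d\to\dots\to c_0$, of three nodes $a_t$ with arcs to each of $c_1,\dots,c_d$, and of six nodes $a_t^\pm$ with arcs $a_t^\pm\to a_t$. For $i\in[0,p]$, add a leader $\ell_i$ and a path $\ell_i\to w_{i1}\to\dots\to w_{i,d+3}$. The remaining arcs and signs are as follows.
\begin{itemize}
\item The leader $\ell_0$ has positive arcs to all inner nodes except $c_0$. The walk from $\ell_0$ to $w_{0k}$ is positive for $k=1$ and negative for $k\ge2$.
\item For $i\ge1$, the leader $\ell_i$ has arcs of sign $\pm$ to the nodes $a_t^\pm$. The first three arcs of its path are positive. For $j\in[1,d]$, the walk from $\ell_i$ to $w_{i,j+3}$ has sign $-P_{ij}$, and there is an arc $w_{i,j+2}\to c_0$ with the sign of $w_{i,j+2}\to w_{i,j+3}$.
\end{itemize}
For $i\ge1$, let $U_{it}$ be the entry of $A^2\e_{\ell_i}$ at $a_t$. Let $V_{tj}$ be the entry of $A^{j+1}\e_{a_t}$ at $c_0$. Let $\varepsilon_{ij}$ and $\gamma_{ij}$ be the absolute values of the weights of the walks that go from $\ell_i$ to $w_{i,j+2}$ and then, in one step, to $c_0$ and to $w_{i,j+3}$, respectively. Every triple $(U,V,\varepsilon)$ with $V\gg0$ and $\varepsilon\gg0$ arises from some realization.

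An obstruction $y$ vanishes on the leaders. By $y^\top A\e_{\ell_0}=0$, it vanishes at $w_{01}$ and at all inner nodes except $c_0$. The other conditions for $\ell_0$ only prescribe each $y(w_{0k})$ as a nonnegative multiple of $y(c_0)$. The conditions for $\ell_i$, $i\ge1$, are $y(w_{ik})=0$ for $k\le3$, and
$$\gamma_{ij}\,y(w_{i,j+3})=\big(P_{ij}[UV]_{ij}-\varepsilon_{ij}\big)\,y(c_0).$$
So an obstruction exists if and only if
\begin{equation}\label{ineq}
P_{ij}[UV]_{ij}\ge\varepsilon_{ij}\quad\text{for all }i,j.
\end{equation}
If $\mr(P)>3$, this never happens, and the network is sign herdable. Otherwise take a realization of $P$ of rank at most $3$. Its row space contains a strictly positive vector, and hence is spanned by three such vectors. It can thus be written as $UV$ with $V\gg0$. For small $\varepsilon_{ij}$ the inequalities \eqref{ineq} are strict, and they persist on an open set of weights. The network is then not generically herdable. This proves both hardness claims.

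\emph{Membership.} Structural herdability and the failure of sign herdability are expressed by existential sentences of polynomial size, as in Theorem \ref{main}. We claim that generic herdability fails if and only if there is a set $S\subseteq\V$ such that:
\begin{itemize}
\item[a)] for some realization, the rows of ${\mathcal R}(A,B)$ indexed in $S$ have rank $|S|-1$ and a linear dependence with strictly positive coefficients;
\item[b)] these rows are dependent for all values of the weights.
\end{itemize}
Indeed, under a) and b) the rank is locally constant, so the positive dependence persists on an open set. Conversely, a set of positive measure contains a point where only the identically zero minors of ${\mathcal R}(A,B)$ vanish. At such a point, the support of an obstruction of minimal support satisfies a) and b).

The choice of $S$ and condition a) are existential. For b) we use the standard substitution of rapidly growing numbers for generic ones (cf.\ \cite{Koiran}). Let $n\ge2$. The minors of ${\mathcal R}(A,B)$ are integer polynomials in the weights, of degree less than $n^2$, with coefficients of absolute value at most $n!\,n^{n^2}\le2^{2n^3}$. Replace the $k$-th weight by $\theta^{n^{2k}}$. Distinct monomials become distinct powers of $\theta$, so by Cauchy's root bound a nonzero minor stays nonzero at $\theta=2^{2n^3+1}$. Hence b) is equivalent to dependence at this single point, whose coordinates are defined by polynomially many multiplications. This condition is existential as well.
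\end{proof}

\section{Conclusions}

We have classified the problems of inferring herdability from a sign pattern, for some, almost all and all weights. In undirected networks that are accessible, mixed minimal dilations are the only obstacle to generic herdability, and their presence is detected in polynomial time. Requiring herdability on the remaining null set, or dropping symmetry, makes the problem $\forall\R$-complete with a single leader. The graphs used for Theorem \ref{main} have nodes of large degree, and we do not know whether that theorem holds for planar graphs or for graphs of bounded degree.

\section*{Technical lemma}

Parts i) and iii) below are essentially known from the study of structural controllability with symmetric weights \cite{Li,Menara}. We include a short proof.

\begin{lemma}\label{tech}
For almost all realizations $A$ of an accessible undirected network:
\begin{itemize}
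\item[i)] ${\rm Im}\,{\mathcal R}(A,B)={\rm Im}\,[A\ B]$;
\item[ii)] the support of every vector in $\ker A$ is stable;
\item[iii)] ${\rm rank}\,A[\V,S]=\nu(S)$ for every $S\subseteq\V$.
\end{itemize}
\end{lemma}

\begin{proof}
i) Call a nonempty set $T\subseteq\V$ \emph{good} if the nonzero eigenvalues of $A[T]$ are simple for almost all $A$. If $T$ is good and $j\in\N(T)\setminus T$, then the following holds for almost all $A$:
\begin{itemize}
\item[$(*)$] $A[\{j\},T]\,x\ne0$ for every eigenvector $x$ of $A[T]$ with nonzero eigenvalue and no zero entry.
\end{itemize}
Indeed, for almost every $A[T]$ there are finitely many such $x$ up to scaling. Each excludes a hyperplane for the weights of the edges from $j$ to $T$, which do not occur in $A[T]$.

We show by induction on $|T|$ that every $T$ is good. Suppose that $T$ induces a connected graph. A multiple nonzero eigenvalue has an eigenvector whose support $T'$ is a proper subset of $T$. Some $j\in T\setminus T'$ has a neighbor in $T'$, and $(*)$ fails for $T'$ and $j$. So this occurs only on a null set. Suppose instead that $T$ splits into nonempty sets $T_1,T_2$ with no edge between them. For fixed weights, $tA[T_1]$ and $A[T_2]$ share a nonzero eigenvalue for only finitely many $t>0$. By Fubini's theorem and the inductive hypothesis, $T$ is good.

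The orthogonal complement of ${\rm Im}\,{\mathcal R}(A,B)$ is $A$-invariant, so it is spanned by eigenvectors of $A$ that vanish on the leaders. By accessibility, the support $T$ of such an eigenvector has a neighbor outside $T$. By $(*)$, its eigenvalue is zero. The complement is therefore $\ker A\cap\ker B^\top$, which proves i).

ii) For almost all $A$, each matrix $A[\V,S]$ has the largest rank that it attains on realizations. Fix such an $A$, and let $y\in\ker A$ have support $S$. Suppose that $S$ contains an edge or a loop, and let $E$ be the adjacency matrix of that edge or loop alone. The rank of $(A+tE)[\V,S]$ is constant for small $t$. So there is a continuous family of vectors $y_t$, supported in $S$, with $y_0=y$ and $(A+tE)y_t=0$. Multiplying by $y^\top$ gives $y^\top Ey_t=0$ for $t\ne0$. In the limit $y^\top Ey=0$, which is impossible because $y$ has no zero entry on $S$.

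iii) Take $A$ as in ii). A nonzero minor gives a matching, so the rank is at most $\nu(S)$. Suppose that the domain of a matching indexes dependent columns. Then it contains the support $D$ of a nonzero kernel vector, and $D$ is stable by ii). The nonzero entries of $A[\V,D]$ are thus distinct parameters, and the minor selected by the matching is a nonzero polynomial. By the choice of $A$, the matrix $A[\V,D]$ has rank $|D|$, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Basri}
R.~Basri, P.~Felzenszwalb, R.~Girshick, D.~Jacobs, and C.~Klivans.
\newblock Visibility constraints on features of 3D objects.
\newblock {\em IEEE Conf. on Computer Vision and Pattern Recognition}, 2009.

\bibitem{Berman}
A.~Berman, S.~Friedland, L.~Hogben, U.G. Rothblum, and B.~Shader.
\newblock Minimum rank of matrices described by a graph or pattern over the rational, real and complex numbers.
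\newblock {\em Electron. J. Combin.}, 15:R25, 2008.

\bibitem{BK}
A.~Bhangale and S.~Kopparty.
\newblock The complexity of computing the minimum rank of a sign pattern matrix.
\newblock {\em arXiv:1503.04486}, 2015.

\bibitem{DPV21}
G.~De Pasquale and M.E. Valcher.
\newblock Algebraic and graph-theoretic conditions for the herdability of linear time-invariant systems.
\newblock {\em arXiv:2108.01579}, 2021.

\bibitem{DPV23}
G.~De Pasquale and M.E. Valcher.
\newblock On the herdability of linear time-invariant systems with special topological structures.
\newblock {\em Automatica}, 149, 2023. arXiv:2204.08536.

\bibitem{Klee}
V.~Klee, R.~Ladner, and R.~Manber.
\newblock Signsolvability revisited.
\newblock {\em Linear Algebra Appl.}, 59:131--157, 1984.

\bibitem{Koiran}
P.~Koiran.
\newblock The real dimension problem is ${\rm NP}_{\mathbb R}$-complete.
\newblock {\em J. Complexity}, 15:227--238, 1999.

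\bibitem{KR}
S.~Kopparty and K.P.S. Bhaskara Rao.
\newblock The minimum rank problem: a counterexample.
\newblock {\em Linear Algebra Appl.}, 428:1761--1765, 2008.

\bibitem{Li}
J.~Li, X.~Chen, S.~Pequito, G.J. Pappas, and V.M. Preciado.
\newblock Structural target controllability of undirected networks.
\newblock {\em arXiv:1809.06773}, 2018.

\bibitem{Lin}
C.-T. Lin.
\newblock Structural controllability.
\newblock {\em IEEE Trans. Automatic Control}, 19(3):201--208, 1974.

\bibitem{Lovasz}
L.~Lov\'asz.
\newblock A generalization of K\H{o}nig's theorem.
\newblock {\em Acta Math. Acad. Sci. Hungar.}, 21:443--446, 1970.

\bibitem{Matousek}
J.~Matou\v{s}ek.
\newblock Intersection graphs of segments and $\exists\mathbb{R}$.
\newblock {\em arXiv:1406.2636}, 2014.

\bibitem{Menara}
T.~Menara, D.S. Bassett, and F.~Pasqualetti.
\newblock Structural controllability of symmetric networks.
\newblock {\em IEEE Trans. Automatic Control}, 64(9):3740--3747, 2019.

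\bibitem{Meng}
S.~Meng, B.~She, H.~Gao, and Z.~Kan.
\newblock Leader group selection for herdability of structurally balanced signed networks.
\newblock {\em IEEE Conf. on Decision and Control}, pages 5567--5572, 2020.

\bibitem{Mnev}
N.E. Mn\"ev.
\newblock The universality theorems on the classification problem of configuration varieties and convex polytopes varieties.
\newblock {\em Lecture Notes in Math.}, 1346:527--543, 1988.

\bibitem{PT25}
Pradeep M and T.~Tripathy.
\newblock Structural sign herdability of linear time-invariant systems: theory and design for arbitrary network structures.
\newblock {\em arXiv:2511.07054}, 2025.

\bibitem{Rado}
R.~Rado.
\newblock A theorem on independence relations.
\newblock {\em Quart. J. Math.}, 13:83--89, 1942.

\bibitem{Ruf18}
S.F. Ruf, M.~Egerstedt, and J.S. Shamma.
\newblock Herdable systems over signed, directed graphs.
\newblock {\em American Control Conference}, pages 1807--1812, 2018.

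\bibitem{Ruf19}
S.F. Ruf, M.~Egerstedt, and J.S. Shamma.
\newblock Herdability of linear systems based on sign patterns and graph structures.
\newblock {\em arXiv:1904.08778}, 2019.

\bibitem{She19}
B.~She, M.~Cai, and Z.~Kan.
\newblock Characterizing herdability of signed networks via graph walks.
\newblock {\em IEEE Conf. on Decision and Control}, pages 5456--5461, 2019.

\bibitem{She20}
B.~She and Z.~Kan.
\newblock Characterizing controllable subspace and herdability of signed weighted networks via graph partition.
\newblock {\em Automatica}, 115, 2020.

\bibitem{Shor}
P.W. Shor.
\newblock Stretchability of pseudolines is NP-hard.
\newblock In {\em Applied Geometry and Discrete Mathematics}, pages 531--554. AMS, 1991.

\end{thebibliography}

\end{document}
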